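# Limits of Adaptive Vertex Sampling for Finding a Small Dependent Block Among Independent Spins

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn the subgraph shared by two Ising models save measurements by pruning vertices adaptively. We determine how much adaptivity can save in the underlying search problem. A block of $q$ binary variables with an *arbitrary* known joint law is hidden among $p-q$ independent fair spins. Before each sample, the observer chooses which vertices to read, and pays for each one.

For $p\ge q^{2+o(1)}$, we characterize the cost of detecting the block, for every law, up to a factor $2^{O(\sqrt{\log q})}\log p$. Repeatedly reading one random subset is within this factor of the best adaptive strategy, and for some laws adaptivity does gain $2^{\Omega(\sqrt{\log q})}$. For localizing a given fraction of the block, with a fixed slack and $p/q$ large, adaptivity gains only $O(\log p)$. For zero-field ferromagnets at any temperature, with $p\ge Cq^2\log^2q$, thresholding pairwise correlations on a random subset is an optimal detector up to logarithmic factors.

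## 1 Introduction

When several graphical models describe one system, the object of interest is often a small structure that they have in common. The algorithm in (Varici et al., 2021) learns the subgraph shared by two ferromagnetic Ising models. It thresholds pairwise correlations, prunes the vertex set, and spends its remaining measurements on the survivors. Its analysis assumes correlation decay and an isolated shared subgraph, and its necessary conditions assume that pruning is already perfect.

This leaves open what the search itself must cost. Could a better rule, using higher-order statistics and any amount of feedback, reach the hidden vertices much sooner?

We answer this question for every binary law of the hidden block when the background is independent. The difficulty is that the evidence carried by a vertex depends on which other hidden vertices are read with it. A strategy might use evidence far too weak for detection to bias its next choice, collect stronger evidence, and repeat.

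### 1.1 Contributions

- **Detection.** For $p\ge q^{2+o(1)}$, the optimal cost is $p/\Lambda$ up to a factor $2^{O(\sqrt{\log q})}\log p$, where $\Lambda$ is an explicit entropy functional of the block. A non-adaptive design achieves this (Theorem 1). The order $\sqrt{\log q}$ of the exponent is optimal (Theorem 2).
- **Localization.** For $p\ge8q/\epsilon$, reading all vertices in every round matches any adaptive strategy. It loses a factor $O(\epsilon^{-3}\log p)$ in cost and $4\epsilon$ in the fraction recovered (Theorem 3).
- **Ferromagnets.** For zero-field ferromagnetic blocks and $p\ge Cq^2\log^2 q$, pairwise correlations determine the detection cost up to logarithmic factors, at every temperature (Theorem 4). Under correlation decay, this gives the cost of detecting any prescribed shared subgraph in the presence of exclusive edges (Corollary 1).

### 1.2 Related Work

**Adaptive sensing.** For independent coordinates, the gains from adaptivity are logarithmic and well understood (Haupt et al., 2011; Castro, 2014; Malloy and Nowak, 2014). Related limits for sparse regression appear in (Arias-Castro et al., 2013; Aksoylar and Saligrama, 2014).

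The closest study is (Castro et al., 2014), which uses our sampling model for an equicorrelated Gaussian block and proposes reading a random subset. Its lower bound averages Kullback–Leibler (KL) divergences over the location of the block. That method is too weak here. For $q/2$ disjoint correlated pairs it gives order $p/q$, whereas the cost is $p/\sqrt q$ up to logarithms.

**General adaptivity gaps.** Paying for each coordinate of a sample is also the premise of the huge object model (Goldreich and Ron, 2022). For properties invariant under relabeling of coordinates, the adaptivity gap there is at most quadratic, and this is nearly tight (Chakraborty et al., 2022). We know of no better earlier bound that covers an arbitrary block.

**Graphical models.** Active structure learning is studied in (Vats et al., 2014; Dasarathy et al., 2016). The minimax lower bounds in (Scarlett and Cevher, 2017a) use particular hard ensembles, while ours hold for each individual law. Passive detection in high-temperature ferromagnets is studied in (Cao et al., 2018).

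**Tools.** We use the expectation-threshold theorem of (Park and Pham, 2024) and the correlation inequality of (Ding et al., 2023). We also borrow greedy orderings for supermodular functions (Edmonds, 1970), the exponential potential of online load balancing (Aspnes et al., 1997), truncated likelihood moments (Butucea and Ingster, 2013), and likelihood thresholding for support recovery (Scarlett and Cevher, 2017b). Changing the data law in response to the observer's actions is in the spirit of (Simchowitz et al., 2017).

## 2 Problem Formulation

Throughout, $q\ge3$, logarithms are natural unless marked, and $C$ denotes a sufficiently large universal constant.

### 2.1 Data model and sampling

Let $V\triangleq[p]$, and let $Y=(Y^1,\dots,Y^q)$ have a known non-uniform law $P$ on $\{\pm1\}^q$. Draw once a uniformly random injection $\pi:[q]\to V$, and set $V_{\rm s}\triangleq\pi([q])$. We call the elements of $[q]$ *labels*.

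Under $\mathbb P_1$, a sample $X$ has $(X^{\pi(i)})_{i\in[q]}\sim P$, and its other coordinates are independent fair signs. Under $\mathbb P_0$, all coordinates are independent fair signs.

In round $t$, a strategy selects $A_t\subseteq V$ using its past observations and private randomness. It then observes a fresh sample $X_t$ on $A_t$. It has *budget* $M$ if $\sum_t|A_t|\le M$ always holds. It is *non-adaptive* if the sets $A_t$ do not depend on the data, and *passive* if $A_t=V$ in every round.

A *detector* distinguishes $\mathbb P_0$ from $\mathbb P_1$ with error probabilities summing to at most $1/4$. We denote the least budgets of adaptive and non-adaptive detectors by $M_{\rm ad}$ and $M_{\rm na}$. A *localizer* outputs $\hat V_{\rm s}$ with $|\hat V_{\rm s}|\le q$, and its *accuracy* is $\mathbb E_1|\hat V_{\rm s}\cap V_{\rm s}|/q$.

### 2.2 Information measures

Call a set function $F$ on $[q]$ *admissible* if it is non-decreasing, supermodular, not identically zero, and $F(\emptyset)=0$. The main example is the KL divergence from uniform,

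$$D(T)\triangleq|T|\log2-H(Y^T)\ . \tag{1}$$

Let $R_r\subseteq[q]$ contain each label independently with probability $r$.

**Definition 1.** *For admissible $F$, let $\delta_F(B)\triangleq\max_{\emptyset\ne T\subseteq B}F(T)/|T|$, with $\delta_F(\emptyset)\triangleq0$. The search rate of $F$ is*

$$\Lambda_F\triangleq\max\Big\{\frac{\psi}{r}\ :\ \psi>0,\ 0<r\le1,\ \mathbb P[\delta_F(R_r)\ge\psi]\ge\tfrac12\Big\}\ . \tag{2}$$

*We write $\Lambda\triangleq\Lambda_D$.*

Every feasible $r$ is at least $1/(2q)$. Taking $r=1$ gives $\Lambda_F\ge\delta_F([q])$.

**Definition 2.** *For a graph $\mathcal G$, let*

$$\Phi(\mathcal G)\triangleq\min_I\Big(|I|+\sqrt{e(\mathcal G-I)}\Big)\ , \tag{3}$$

*where $I$ ranges over vertex sets and $e(\cdot)$ counts edges.*

For example, $\Phi=1$ for a star, and $\Phi$ has order $\sqrt{qd}$ for a $d$-regular graph on $q$ vertices.

## 3 Main Results

Set $\Gamma_q\triangleq C\,4^{\sqrt{\log_2q}}\log^4q$, which is $q^{o(1)}$.

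**Theorem 1 (Detection).** *For every non-uniform law $P$ on $\{\pm1\}^q$, the following hold.*

1. *For all $p\ge q$, we have $M_{\rm na}\le Cp\log p/\Lambda$. This is achieved by reading one random subset repeatedly.*
2. *If $p\ge q^2\Gamma_q$, then $M_{\rm ad}\ge p/(\Gamma_q\Lambda)$.*
3. *If $p\ge Cq^4$, then $M_{\rm na}\ge p/(C\Lambda\log^4q)$.*

*In particular, $M_{\rm na}/M_{\rm ad}\le C\,\Gamma_q\log p$ whenever $p\ge q^2\Gamma_q$.*

**Theorem 2 (Tightness).** *For infinitely many $q$, there is a law $P$ on $\{\pm1\}^q$ such that, for $p=q^5$,*

$$M_{\rm na}/M_{\rm ad}\ \ge\ 2^{0.1\sqrt{\log_2q}}\ . \tag{4}$$

**Theorem 3 (Localization).** *Let $P$ be any law on $\{\pm1\}^q$, and let $\epsilon\in(0,1)$, $p\ge8q/\epsilon$ and $M\ge1$. Set $\psi\triangleq\epsilon^2p/(8M)$, and let $T$ maximize $D(T)-\psi|T|$.*

1. *Every adaptive localizer with budget $M$ has accuracy at most $|T|/q+2\epsilon$.*
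2. *Some passive localizer with budget $C\epsilon^{-3}M\log p$ has accuracy at least $|T|/q-2\epsilon$.*

**Theorem 4 (Ferromagnets).** *Let $P$ be the non-uniform marginal on $q$ vertices of a finite zero-field Ising model with arbitrary non-negative couplings. Let $\mathcal G_\rho$ join the labels $i\neq j$ with $\mathbb E[Y^iY^j]\ge\rho$, and let $\Lambda_2\triangleq\max_{\rho>0}\rho^2\Phi(\mathcal G_\rho)$. If $p\ge Cq^2\log^2q$, then*

$$\frac{p}{C\Lambda_2\log^8q}\ \le\ M_{\rm ad}\ \le\ M_{\rm na}\ \le\ \frac{Cp\log p}{\Lambda_2}\ . \tag{5}$$

*The upper bound is achieved by thresholding pairwise correlations on one random subset.*

For the next result, consider two zero-field Ising models on $V$ with edge sets $E_1$ and $E_2$. Both have coupling $\lambda>0$ on every edge and maximum degree at most $d$. In each round the observer selects one model and a set of vertices. The shared subgraph is the graph spanned by $E_{\rm s}\triangleq E_1\cap E_2$, and it need not be isolated.

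**Corollary 1 (Shared subgraphs).** *Let $\lambda d\le1/4$ and $p\ge Cq^2\log^2q$. Let $\mathcal G$ be any graph on $q$ vertices with all degrees in $[1,d]$. Consider testing $E_{\rm s}=\emptyset$ against the shared subgraph being a copy of $\mathcal G$. The least adaptive budget $M^*$ for which the worst-case error probabilities sum to at most $1/4$ satisfies*

$$\frac{p}{C\lambda^2\Phi(\mathcal G)\log^8q}\ \le\ M^*\ \le\ \frac{Cp\log p}{\lambda^2\Phi(\mathcal G)}\ . \tag{6}$$

**Remark 1.** *These results concern the search for $V_{\rm s}$. They do not limit the savings from concentrating on $V_{\rm s}$ afterwards to learn its edges. We do not treat exact localization or adaptivity within a single sample. A dependent background is covered only by Corollary 1. The procedures for general $P$ are not computationally efficient.*

## A Algorithm Details

We collect the components used in both the upper and the lower bounds.

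- **Increments.** Fix an admissible $F$ and an ordering of $S\subseteq[q]$. Let $B_i$ be the set of predecessors of $i$. The *increment vector* is $\Delta(i)\triangleq F(B_i\cup\{i\})-F(B_i)\ge0$, extended by zero outside $S$. By supermodularity,

$$F(T)\le\sum_{i\in T}\Delta(i)\quad\text{for all }T\subseteq S\ , \tag{7}$$

with equality for initial segments. Hence, if the ordering is by decreasing weights $w\ge0$,

$$\langle w,\Delta\rangle=\int_0^\infty F(\{i\in S:w(i)>u\})\,du\ . \tag{8}$$

We denote the convex hull of the increment vectors of all orderings of $S$ by $\mathcal B_F(S)$.

- **Likelihood factors.** Given the ordering, let $f_i(y)\triangleq2\,\mathbb P[Y^i=y^i\mid Y^{B_i}=y^{B_i}]$. Set $f_i(y)\triangleq1$ if the conditioning event is null. Then $\prod_{i\in S}f_i(y)=2^{|S|}\mathbb P[Y^S=y]$. For any $I\subseteq S$ and any fixed $y^{S\setminus I}$, summing over the coordinates of $I$ in reverse order gives

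$$2^{-|I|}\sum_{y^I}\ \prod_{i\in I}f_i(y)=1\ . \tag{9}$$

- **Moments.** Let $b\triangleq\mathbb E[Y^i\mid Y^{B_i}]$. For $u>-1$,

$$\mathbb E[f_i(Y)^u]=\tfrac12\,\mathbb E\big[(1+b)^{u+1}+(1-b)^{u+1}\big]\ . \tag{10}$$

When $F=D$, Pinsker's inequality and ${\rm KL}\le\chi^2$ give

$$\tfrac12\,\mathbb E[b^2]\le\Delta(i)\le\mathbb E[b^2]\ . \tag{11}$$

- **Strong sets.** A non-empty $T$ is *$\psi$-strong* if $D(T)-D(T\setminus I)\ge\psi|I|$ for all $I\subseteq T$. This forces $\psi\le\log 2$. Ordering such a set by increasing weights $w\ge0$ gives

$$\langle w,\Delta\rangle=\int_0^\infty\big[D(T)-D(T\setminus\{w>u\})\big]du\ \ge\ \psi\sum_{i\in T} w(i)\ .$$

By the minimax theorem, $T$ has a random ordering with $\mathbb E\Delta(i)\ge\psi$ for every $i\in T$.

- **Acceptance.** Given $n$ samples and a $\psi$-strong $T$, draw such an ordering independently for each sample. For an injection $\varphi:T\to V$, let $W_i(\varphi)$ be the product over the samples of $f_i$, evaluated at $(X_t^{\varphi(j)})_{j\in T}$. We *accept* $\varphi$ if $W_i(\varphi)\ge e^{n\psi/8}$ for every $i\in T$.

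**Algorithm 1** Detection from one random subset

```
Input (ψ, r) attaining the maximum in (2) for F = D
Place each vertex in A independently with probability min{1, 4r}
if |A| > 80 r p then return 0
Read A in n = ⌈80 log p / ψ⌉ rounds
if some injection of some ψ-strong set into A is accepted then return 1
else return 0
```

## B Sample Complexity Analysis

We first bound the two errors of the acceptance rule. We then apply these bounds to detection and to localization.

**Lemma 1.** *Let $T$ be $\psi$-strong.*

1. *Under $\mathbb P_1$, the true injection $\pi|_T$ is rejected with probability at most $qe^{-n\psi/16}$.*
2. *Given $\pi$, an injection that maps $m$ labels outside $V_{\rm s}$ is accepted with probability at most $e^{-mn\psi/8}$. Under $\mathbb P_0$, this holds with $m=|T|$.*

*Proof.* We have $(\sqrt{1+b}+\sqrt{1-b})/2\le1-b^2/8$. By (10) and (11), it follows that $\mathbb E_1[W_i(\pi)^{-1/2}]\le e^{-n\psi/8}$. Markov's inequality and a union bound give the first claim.

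By (9), the product of $W_i(\varphi)$ over the $m$ labels in question has mean one. Markov's inequality gives the second claim. □

### B.1 Detection

We prove part 1 of Theorem 1. If $\delta_D(B)\ge\psi$, then a set $T\subseteq B$ maximizing $D(T)/|T|$ is $\psi$-strong. The set $\pi^{-1}(A)$ stochastically contains a union of four independent copies of $R_r$. It therefore contains a $\psi$-strong set with probability at least $15/16$.

The algorithm aborts with probability at most $1/20$. By Lemma 1, the miss probability is at most $1/16+1/20+p^{-4}$, and the false alarm probability is at most $\sum_{m\ge1}(qp)^mp^{-10m}$. Their sum is below $1/4$. The budget is at most $80rpn\le Cp\log p/\Lambda$. □

### B.2 Localization

We prove part 2 of Theorem 3. There is nothing to prove if $T=\emptyset$. Otherwise, $T$ is $\psi$-strong by its definition.

Read $V$ in $n=\lceil80\log p/(\epsilon\psi)\rceil$ rounds, which costs at most $C\epsilon^{-3}M\log p$. Output the image of any accepted injection of $T$, or the empty set if there is none.

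By Lemma 1, except with probability $p^{-4}+p^qp^{-10q}\le\epsilon$, the true injection is accepted and no accepted injection maps $\epsilon q$ or more labels outside $V_{\rm s}$. The accuracy is therefore at least $|T|/q-2\epsilon$. □

## C Necessary Conditions for Detecting $V_{\rm s}$

We prove a lower bound for a general set function, so that it can be reused for ferromagnets.

**Definition 3.** *Let $\theta,\beta\ge1$. The law $P$ is $(\theta,\beta)$-controlled by an admissible $F$ if, for every $S\subseteq[q]$ and $x\in\mathcal B_F(S)$, there is a random ordering of $S$, independent of $Y$, such that*

$$\mathbb E[f_i(Y)^\theta]\le e^{\beta x(i)}\quad\text{for all }i\in S\ . \tag{12}$$

**Proposition 1.** *Suppose that $P$ is $(\theta,\beta)$-controlled by $F$, and let $K\triangleq(300q)^{1/\theta}$.*

1. *If $p\ge Cq^2K^2\log^2q$, then $M_{\rm ad}\ge p/(C\beta K\Lambda_F\log^4q)$.*
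2. *If $p\ge Cq^2K^2$, then $M_{\rm na}\ge p/(C\beta\Lambda_F\log^4q)$.*

The proof has three steps. First, while the frequently read labels contain no dense set, the likelihood ratio splits into one bounded factor per label. Second, bounded factors prevent the strategy from targeting any given set of labels. Third, the expectation-threshold theorem shows that dense sets are indeed avoided. To keep this from being circular, we switch the block off as soon as a dense set appears.

Define

$$J\triangleq\lceil\log_2q\rceil,\qquad\eta\triangleq\frac1{2\beta(J+1)\log(2q)},\qquad s_j\triangleq\frac{2^j\eta}{\Lambda_F}\quad(0\le j\le J)\ . \tag{13}$$

Fix a strategy with budget $M\le\kappa\eta p/\Lambda_F$, where $\kappa$ is chosen in Section C.4. Its *transcript* consists of its private randomness and its observations. Let $N_t(v)$ count the rounds $t'\le t$ with $v\in A_{t'}$. Let $V_j$ be the set of vertices read more than $s_j$ times in total. On every transcript,

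$$|V_j|\le M/s_j\le\kappa2^{-j}p\ . \tag{14}$$

### C.1 Safe rounds

We use the following form of (Park and Pham, 2024, Theorem 1.1).

*There is a universal $K_0\ge2$ with the following property. If $\mathcal F$ is an increasing family of subsets of $[q]$ and $\mathbb P[R_r\in\mathcal F]<1/2$, then there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$, and $\sum_{G\in\mathcal C}(r/(K_0\log q))^{|G|}\le1/2$.*

For $1\le j<J$, let $\mathcal F_j\triangleq\{B:\delta_F(B)>2^{-j}\Lambda_F\}$. Let $\mathcal F_J$ consist of all non-empty sets. Since $\delta_F$ takes finitely many values, (2) implies $\mathbb P[R_{2^{-j}}\in\mathcal F_j]<1/2$ for $j<J$. Hence each $\mathcal F_j$ has a cover $\mathcal C_j$ with

$$\sum_{G\in\mathcal C_j}\Big(\frac{2^{-j}}{K_0\log q}\Big)^{|G|}\le\frac12\ . \tag{15}$$

For $j=J$, the singletons form such a cover. By (15), no $\mathcal C_j$ contains $\emptyset$.

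Fix an injection $\varphi:[q]\to V$, and let $S_t\triangleq\varphi^{-1}(A_t)$. Round $t$ is *safe* for $\varphi$ if

$$\{i:N_t(\varphi(i))>s_j\}\notin\mathcal F_j\quad\text{for all }1\le j\le J\ .$$

The safe rounds form an initial segment $1,\dots,\tau$. Whether round $t$ is safe is determined before $X_t$ is drawn.

**Lemma 2.** *On every transcript and for every $T\subseteq[q]$,*

$$\sum_{t\le\tau}F(T\cap S_t)\le\eta(J+1)|T|\ . \tag{16}$$

*Proof.* Order $T$ by decreasing $w(i)\triangleq N_\tau(\varphi(i))$. By (7) and (8), the left side is at most

$$\langle w,\Delta\rangle=\int_0^\infty F(\{i\in T:w(i)>u\})\,du\ .$$

For $u<s_1$, the integrand is at most $\Lambda_F|T|$, which contributes $2\eta|T|$. For $s_j\le u<s_{j+1}$ with $1\le j<J$, safety bounds it by $2^{-j}\Lambda_F|T|$, so each such interval contributes at most $\eta|T|$. For $u\ge s_J$, the integrand vanishes. □

### C.2 Distributing the evidence among the labels

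Lemma 2 bounds the evidence on average over any set of labels. We need a bound for each label, using orderings that do not depend on future rounds.

**Lemma 3.** *There are vectors $x_t\in\mathcal B_F(S_t)$, each determined by $S_1,\dots,S_t$, such that $\sum_{t\le\tau}x_t(i)\le1/\beta$ for every $i$.*

*Proof.* Let $a\triangleq2\eta(J+1)$. Define

$$w_t(i)\triangleq\exp\Big(\frac1a\sum_{t'\le t}x_{t'}(i)\Big),\qquad\Psi_t\triangleq\sum_{i\in[q]}w_t(i)\ ,$$

and choose $x_t\in\mathcal B_F(S_t)$ to minimize $\Psi_t$.

For the analysis only, let $y_t$ be the increment vector of $S_t$ ordered by decreasing $w_\tau$. For $t\le\tau$,

$$a(\Psi_t-\Psi_{t-1})\le\langle w_t,x_t\rangle\le\langle w_t,y_t\rangle\le\langle w_\tau,y_t\rangle=\int_0^\infty F(S_t\cap\{w_\tau>u\})\,du\ .$$

The first inequality is convexity of the exponential. The second is first-order optimality of $x_t$. The third uses $y_t\ge0$ and $w_t\le w_\tau$.

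Summing over $t$ and applying (16) gives $a(\Psi_\tau-q)\le(a/2)\Psi_\tau$. Thus $\Psi_\tau\le2q$, and $\sum_{t\le\tau}x_t(i)\le a\log(2q)=1/\beta$. □

In each safe round, order $S_t$ using the random ordering that Definition 3 assigns to $x_t$. Generate these orderings from independent seeds $\omega=(\omega_t)$, which the strategy does not see. For $i\in[q]$, let $W_i(\varphi,\omega)$ be the product of the factors $f_i$ over the safe rounds with $i\in S_t$, evaluated at $(X_t^{\varphi(j)})_{j\in S_t}$.

Let $\tilde{\mathbb P}$ be the following modification of $\mathbb P_1$. The block is present in the rounds that are safe for $\pi$, and all later samples are uniform. Given $\pi=\varphi$ and $\omega$, the transcript has density $\prod_iW_i(\varphi,\omega)$ with respect to $\mathbb P_0$.

By (12), the running product of $f_i^\theta e^{-\beta x_t(i)}$ over the safe rounds with $i\in S_t$ is a supermartingale under $\tilde{\mathbb P}$. Lemma 3 then gives $\tilde{\mathbb E}[W_i^\theta]\le e$. Therefore,

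$$\tilde{\mathbb P}\big[\max_iW_i(\pi,\omega)>K\big]\le eqK^{-\theta}<0.01\ . \tag{17}$$

### C.3 Moments of the truncated likelihood

Define

$$L(\varphi,\omega)\triangleq\prod_iW_i(\varphi,\omega)\cdot\mathbb 1\{\max_iW_i(\varphi,\omega)\le K\}\ .$$

For $G\subseteq[q]$ and an injection $g:G\to V$, let $Z_G(g)$ be the average of $L(\varphi,\omega)$ over the seeds and over all injections $\varphi$ extending $g$. It is a function of the transcript.

**Lemma 4.** *If $k\ge2$ is an integer and $p\ge10^5k^2q^2K^2$, then*

$$\mathbb E_0[Z_G(g)^k]\le1.0001\,K^{k|G|}\ . \tag{18}$$

*Proof.* Fix $k$ copies $(\varphi_c,\omega_c)$, where each $\varphi_c$ extends $g$. Call $(c,i)$ *shared* if $\varphi_c(i)$ lies in the image of another copy. Let $u$ be the number of shared pairs. Then

$$\prod_{c=1}^kL(\varphi_c,\omega_c)\le K^u\prod_{(c,i)\text{ not shared}}W_i(\varphi_c,\omega_c)\ . \tag{19}$$

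In round $t$, condition on the past, on $A_t$, and on the current spins at the shared vertices. This determines the safety status and the ordering of every copy. The remaining factors of different copies involve disjoint sets of independent fair spins. By (9), their product has conditional mean one. Hence the product on the right of (19) has mean one under $\mathbb P_0$.

It remains to average $K^u$ over independent uniform extensions of $g$. The labels in $G$ contribute $k|G|$ to $u$. Reveal the other images one at a time. Each repeats an earlier image with conditional probability at most $kq/(p-q)\le2kq/p$, and each repeat adds at most two to $u$. Therefore,

$$\mathbb E[K^u]\le K^{k|G|}\big(1+2kqK^2/p\big)^{kq}\le K^{k|G|}\exp(2k^2q^2K^2/p)\ ,$$

which gives (18). □

### C.4 Proof of Proposition 1

For part 1, set

$$\kappa\triangleq\frac1{300KK_0J\log q},\qquad k\triangleq\lceil\log(2^J/\kappa)\rceil\ .$$

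Since $K\le300q$, we have $2\le k=O(\log q)$. Thus Lemma 4 applies, both for this $k$ and for $k=2$.

**Unsafe rounds are unlikely.** Let $g$ be a uniform injection of $G$, independent of a transcript drawn from $\mathbb P_0$. By (14), the event $g(G)\subseteq V_j$ has probability at most $(\kappa2^{-j})^{|G|}$. By Hölder's inequality, Lemma 4 and the choice of $k$,

$$\begin{aligned}\tilde{\mathbb P}\big[\pi(G)\subseteq V_j,\ \max_iW_i\le K\big]&=\mathbb E_g\mathbb E_0\big[Z_G(g)\,\mathbb 1\{g(G)\subseteq V_j\}\big]\\&\le2K^{|G|}(\kappa2^{-j})^{|G|(1-1/k)}\\&\le2\,(eK\kappa2^{-j})^{|G|}\ .\end{aligned} \tag{20}$$

If some round is unsafe, then $\pi(G)\subseteq V_j$ for some $j$ and some $G\in\mathcal C_j$. By (15), the sum of (20) over these choices is at most $e/300$. Together with (17), an unsafe round occurs with $\tilde{\mathbb P}$-probability at most $0.02$.

The laws $\mathbb P_1$ and $\tilde{\mathbb P}$ can be coupled until the first unsafe round. Their total variation distance is therefore at most $0.02$.

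**The modified law is undetectable.** The function $Z\triangleq Z_\emptyset$ is a lower bound on the density of the transcript under $\tilde{\mathbb P}$. By (17) and Lemma 4, $\mathbb E_0Z\ge0.99$ and $\mathbb E_0Z^2\le1.0001$. For every event $\mathcal E$ of the transcript,

$$\mathbb P_0[\mathcal E]-\tilde{\mathbb P}[\mathcal E]\le\mathbb E_0|1-Z|\le\sqrt{0.0201}<0.15\ . \tag{21}$$

Thus the error probabilities of any test sum to at least $0.83$. Since $1/(\kappa\eta)=O(\beta K\log^4q)$, part 1 follows.

For part 2, take $\kappa\triangleq1/(300K_0J\log q)$. The sets $V_j$ are now independent of $\pi$, so (20) can be replaced by $\tilde{\mathbb P}[\pi(G)\subseteq V_j]\le(\kappa2^{-j})^{|G|}$. The rest of the argument is unchanged and needs Lemma 4 only for $k=2$. □

### C.5 Completing the proof of Theorem 1

Let $\theta\ge1$ be an integer. The polynomial $((1+b)^{\theta+1}+(1-b)^{\theta+1})/2$ is even, has non-negative coefficients, and takes the values $1$ and $2^\theta$ at $b=0$ and $b=1$. By (10) and (11), every ordering satisfies

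$$\mathbb E[f_i(Y)^\theta]\le1+2^\theta\,\mathbb E[b^2]\le1+2^{\theta+1}\Delta(i)\ .$$

Every $x\in\mathcal B_D(S)$ is the mean increment vector of a random ordering. Hence every $P$ is $(\theta,2^{\theta+1})$-controlled by $D$.

For $\theta=\lceil\sqrt{\log_2(300q)}\,\rceil$, we have $K\le2^\theta$, so both $\beta K$ and $K^2$ are $O(4^{\sqrt{\log_2q}})$. Part 1 of Proposition 1 gives part 2 of Theorem 1. For $\theta=1$, we have $\beta=4$ and $K=300q$, and part 2 of Proposition 1 gives part 3 of Theorem 1. □

## D Necessary Conditions for Localizing $V_{\rm s}$

We prove part 1 of Theorem 3 by comparing $\mathbb P_1$ with a law under which rarely read vertices carry no signal.

Let $m\triangleq8M/(\epsilon p)$, so that $m\psi=\epsilon$. *Mark* $v$ in the first round with $N_t(v)>m$, before the sample is drawn. At the end, also mark the vertices of $\hat V_{\rm s}$. At most $M/m+q\le\epsilon p/4$ vertices are marked. Let $\Xi$ count the labels outside $T$ whose vertices are marked. Then $|\hat V_{\rm s}\cap V_{\rm s}|\le|T|+\Xi$.

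Let $S_t\triangleq\pi^{-1}(A_t)$. Let $U_t$ consist of $T$ and the labels whose vertices are marked by round $t$. Define $\mathbb Q$ as follows. The injection $\pi$ is uniform. In round $t$, the labels in $U_t$ follow their marginal under $P$, and all other spins are independent and fair.

**The two laws are close.** By the chain rule, the joint laws of $\pi$ and the transcript satisfy

$${\rm KL}(\mathbb P_1\|\mathbb Q)=\mathbb E_1\sum_t\big[D(S_t)-D(S_t\cap U_t)\big]\ . \tag{22}$$

On a given realization, order $[q]$ by placing $T$ first, then the other labels by marking time, and the unmarked labels last. Each $U_t$ is an initial segment of this ordering. By supermodularity, the $t$-th term of (22) is at most $\sum_{i\in S_t\setminus U_t}\Delta(i)$.

Each label belongs to $S_t\setminus U_t$ in at most $m$ rounds. The optimality of $T$ therefore gives

$${\rm KL}(\mathbb P_1\|\mathbb Q)\le m\big(D([q])-D(T)\big)\le m\psi q=\epsilon q\ . \tag{23}$$

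**Few labels are found under $\mathbb Q$.** Reveal $\pi|_T$ at the start. Process the marks one at a time, revealing the label of each marked vertex, if it has one. Under $\mathbb Q$, the likelihood of the observations so far does not depend on the positions of unrevealed labels. These positions therefore remain uniform among the available vertices.

Each new mark thus increases $\Xi$ with conditional probability at most $q/(p-q-\epsilon p/4)\le8q/(5p)$. Consequently,

$$\log\mathbb E_{\mathbb Q}[e^\Xi]\le\frac{\epsilon p}4\cdot(e-1)\frac{8q}{5p}\le\epsilon q\ .$$

The variational inequality $\mathbb E_1\Xi\le{\rm KL}(\mathbb P_1\|\mathbb Q)+\log\mathbb E_{\mathbb Q}[e^\Xi]$ now gives $\mathbb E_1\Xi\le2\epsilon q$. □

## E Ferromagnetic Ising Models

Let $P$ be as in Theorem 4. Write $\rho_{ij}\triangleq\mathbb E[Y^iY^j]\ge0$ and

$$F(T)\triangleq\sum_{\{i,j\}\subseteq T}\rho_{ij}^2\ .$$

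We show that $F$ controls $P$, compare $\Lambda_F$ with $\Lambda_2$, and then specialize to shared subgraphs.

### E.1 Control by pairwise correlations

We use the following consequence of (Ding et al., 2023, Theorem 1.1) and the FKG inequality. In a zero-field ferromagnet, for distinct $i,j\notin B$ and every $y$,

$$0\le\mathbb E[Y^i\mid Y^B=y,Y^j=1]-\mathbb E[Y^i\mid Y^B=y,Y^j=-1]\le2\rho_{ij}\ . \tag{24}$$

In particular, some $\rho_{ij}$ is positive when $P$ is non-uniform, so $F$ is admissible.

**Lemma 5.** *For every $\theta\ge1$, the law $P$ is $(\theta,(\theta+1)^2)$-controlled by $F$.*

*Proof.* Reveal the predecessors of $i$ one at a time. The conditional mean of $Y^i$ is a martingale starting at zero. By (24), its step at $j$ lies in an interval of length $2\rho_{ij}$. Hoeffding's lemma gives $\mathbb E[e^{ub}]\le\exp(u^2\Delta(i)/2)$ for all real $u$. By (10),

$$\mathbb E[f_i(Y)^\theta]\le\mathbb E\cosh((\theta+1)b)\le\exp\big((\theta+1)^2\Delta(i)/2\big)\ .$$

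It remains to find, for $x\in\mathcal B_F(S)$, an ordering with $\Delta\le2x$. For non-empty $T\subseteq S$, (7) gives

$$\sum_{i\in T}\ \sum_{j\in T\setminus\{i\}}\rho_{ij}^2=2F(T)\le2\sum_{i\in T}x(i)\ .$$

Hence some $i\in T$ has $\sum_{j\in T\setminus\{i\}}\rho_{ij}^2\le2x(i)$. Starting from $T=S$, place this label last, remove it, and repeat. □

**Lemma 6.** *We have $\Lambda_F\le C\Lambda_2\log^2q$.*

*Proof.* Let $(\psi,r)$ be feasible in (2), and let $\bar\rho\triangleq\max_{i\ne j}\rho_{ij}$. A graph with an edge has $\Phi\ge1$, so $\Lambda_2\ge\bar\rho^2$. Pairs with $\rho_{ij}<\bar\rho/q$ therefore contribute at most $\bar\rho^2/q\le2r\Lambda_2$ to any ratio $F(T)/|T|$.

Split the other pairs into $h=O(\log q)$ classes of the form $\rho^2\le\rho_{ij}^2<2\rho^2$. For one class, let $I$ attain $\Phi\triangleq\Phi(\mathcal G_\rho)$. By Markov's inequality, with probability at least $1-2/(5h)$ both of the following hold:

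- $|I\cap R_r|\le5hr\Phi$;
- $R_r\setminus I$ spans at most $(5hr\Phi)^2$ edges of $\mathcal G_\rho$.

In a graph with $e$ edges, a set $T$ spans at most $\min\{e,|T|^2\}\le|T|\sqrt e$ edges. Thus every $T\subseteq R_r$ spans at most $10hr\Phi|T|$ edges of $\mathcal G_\rho$. The class contributes at most $20hr\Lambda_2$ to $F(T)/|T|$.

Summing over the classes, $\delta_F(R_r)\le(2+20h^2)r\Lambda_2$ with probability at least $3/5$. Since $3/5+1/2>1$, we conclude that $\psi/r\le(2+20h^2)\Lambda_2$. □

### E.2 Thresholding on a random subset

**Lemma 7.** *If $\mathcal G$ has an edge and $r=\min\{1,100/\Phi(\mathcal G)\}$, then $R_r$ spans an edge of $\mathcal G$ with probability at least $0.9$.*

*Proof.* We may assume $r\Phi=100$. Let $I$ be the set of vertices of degree at least $\Phi$.

Suppose that $|I|\ge\Phi/2$. Couple $R_r$ to contain two independent copies of $R_{r/2}$. Except with probability $e^{-25}+e^{-50}$, the first contains a vertex of $I$ and the second contains one of its neighbors.

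Otherwise, $\mathcal G-I$ has at least $\Phi^2/4$ edges and maximum degree below $\Phi$. The number of its edges inside $R_r$ has mean $\mu\ge2500$ and variance at most $(1+2r\Phi)\mu=201\mu$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 4.* Apply Proposition 1 with $\theta=\log(300q)$, so that $K=e$. Lemmas 5 and 6 give the lower bound.

For the upper bound, let $\rho$ attain $\Lambda_2$, and let $r$ be the rate in Lemma 7 for $\mathcal G_\rho$. Select $A\subseteq V$ at rate $r$, and return 0 if $|A|>20rp$. Read $A$ in $\lceil40\log p/\rho^2\rceil$ rounds. Return 1 exactly when some empirical pair correlation is at least $\rho/2$.

By Lemma 7 and Hoeffding's inequality, the errors sum to at most $0.1+0.05+2p^{-3}<1/4$. The budget is at most $Cp\log p/\Lambda_2$. □

### E.3 Pairs of Ising models

We prove Corollary 1. Consider either model, with adjacency matrix $\mathbf A$. By Griffiths' inequality, each edge has correlation at least $\tanh\lambda\ge0.9\lambda$. The self-avoiding path bound of (Fisher, 1967) gives, for $u\ne v$,

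$$\mathbb E[X^uX^v]\le\mathbf N_{uv},\qquad\text{where }\ \mathbf N\triangleq\sum_{m\ge1}(\lambda\mathbf A)^m\ . \tag{25}$$

Since $(\mathbf A^m)_{uv}\le d^{m-1}$, all correlations are at most $4\lambda/3$, and those of non-edges are at most $\lambda/3$.

For the upper bound, select $A$ as in Section E.2, at the rate that Lemma 7 gives for $\mathcal G$. Read it $O(\log p/\lambda^2)$ times in each model. Except with probability $p^{-3}$, the pairs whose empirical correlations exceed $0.6\lambda$ in both models are exactly the shared edges inside $A$. Return 1 if there is such a pair.

For the lower bound, restrict to pairs with no exclusive edges. Both models then produce the same data, and Theorem 4 applies to the Ising law on $\mathcal G$. It suffices to show that $\Lambda_2\le6\lambda^2\Phi$, where $\Phi\triangleq\Phi(\mathcal G)$.

Let $I$ attain $\Phi$, and split the walks in (25) between vertices outside $I$ into two groups. We use $\|\lambda\mathbf A\|\le1/4$.

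- Walks that avoid $I$ contribute a matrix of Frobenius norm at most $\frac43\lambda\sqrt{2e(\mathcal G-I)}\le2\lambda\Phi$.
- Walks that meet $I$ contribute at most $\sum_{v\in I}\mathbf N_{\cdot v}\mathbf N_{v\cdot}$ entrywise. Each column of $\mathbf N$ has squared norm at most $\frac{16}9\lambda^2d\le\lambda$, so this matrix has Frobenius norm at most $\lambda\Phi$.

Hence $e(\mathcal G_\rho-I)\le(3\lambda\Phi/\rho)^2$. Only $\rho\le4\lambda/3$ matters, and for such $\rho$,

$$\rho^2\Phi(\mathcal G_\rho)\le(\rho^2+3\lambda\rho)\Phi\le6\lambda^2\Phi\ .\qquad\square$$

## F A Block for Which Pruning Helps

We prove Theorem 2. The block consists of many independent groups, each with a weak parity signal that requires reading the whole group. A rare pattern, invisible on small subsets, lets a few groups survive pruning intact.

**Construction.** Let $\ell$ be a large integer, $h\triangleq200\ell$, $q\triangleq h\,2^{38\ell^2}$ and $p\triangleq q^5$. We have $\sum_{i\le2\ell}\binom hi<2^{17\ell}$. Choosing columns greedily, as in the Gilbert–Varshamov bound, gives a $17\ell\times h$ binary matrix in which any $2\ell$ columns are linearly independent over $\mathbb F_2$.

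Let $Q_{\rm code}$ be the law of a uniform combination of its rows, written as a sign vector. Its marginals on $2\ell$ coordinates are uniform, and it gives the all-plus vector probability at least $2^{-17\ell}$. Let $Q_{\rm par}$ be uniform on the vectors with product $+1$, and let $Q_{\rm unif}$ be uniform on $\{\pm1\}^h$.

Let $P$ consist of $2^{38\ell^2}$ independent groups, each with law

$$(1-\nu-\gamma)\,Q_{\rm unif}+\nu\,Q_{\rm code}+\gamma\,Q_{\rm par},\qquad\nu\triangleq2^{-20\ell},\quad\gamma\triangleq2^{-\ell/2}\ . \tag{26}$$

**Non-adaptive cost.** The function $D$ is additive over groups, so a densest set can be taken inside one group. For such a set $T$, convexity of the KL divergence and ${\rm KL}\le\chi^2$ give the following bounds.

- If $|T|\le2\ell$, then $D(T)=0$.
- If $|T|<h$, then $D(T)\le\nu|T|$.
- If $|T|=h$, then $D(T)\le4\gamma^2+\nu h\le2^{-\ell}h$.

Let $(\psi,r)$ be feasible in (2). With probability at least $1/2$, the set $R_r$ contains more than $2\ell$ labels of some group. Hence $2^{38\ell^2}2^hr^{2\ell}\ge1/2$, and $r\ge2^{-19\ell-101}$. If $\psi\le\nu$, this gives $\psi/r\le2^{101-\ell}$.

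If $\psi>\nu$, then $R_r$ contains a whole group with probability at least $1/2$. Hence $2^{38\ell^2}r^h\ge1/2$, and $r\ge2^{-0.19\ell-1}$. Since $\psi\le2^{-\ell}$, this gives $\psi/r\le2^{1-0.81\ell}$.

Thus $\Lambda=O(2^{-0.8\ell})$, and part 3 of Theorem 1 yields

$$M_{\rm na}=\Omega\big(p\,2^{0.8\ell}/\ell^8\big)\ . \tag{27}$$

**Adaptive cost.** For $\ell$ rounds, read all surviving vertices and discard those that show $-1$. Every spin is marginally fair. Under either hypothesis, the expected cost is therefore at most $2p$, and the expected number of survivors is $2^{-\ell}p$.

Return 0 if the cost would exceed $80p$, or if more than $40\cdot2^{-\ell}p$ vertices survive. This happens with probability at most $1/20$.

Under $\mathbb P_1$, each group survives intact with probability at least $(\nu2^{-17\ell})^\ell=2^{-37\ell^2}$, independently of the others. Some group therefore survives with probability at least $1-\exp(-2^{\ell^2})$.

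Read the survivors in $\lceil64h\log p/\gamma^2\rceil$ further rounds. Return 1 if the product over some $h$ survivors has empirical mean at least $\gamma/4$. This product has mean at least $\gamma-\nu\ge\gamma/2$ for an intact group, and mean zero under $\mathbb P_0$. By Hoeffding's inequality and a union bound over at most $p^h$ sets, both errors of this stage tend to zero. Hence

$$M_{\rm ad}=O(ph\log p)=O(p\,\ell^3)\ . \tag{28}$$

Finally, $\ell\sim\sqrt{(\log_2q)/38}$ and $0.8/\sqrt{38}>0.1$. Dividing (27) by (28) proves (4) for all large $\ell$. □
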